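\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTb}{\overline{\mathrm{OPT}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amin}{\alpha_{\min}}

\title{Multi-LLM Query Optimization:\\ A Short Proof of Surrogate Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who classifies an item by polling several large language
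models (LLMs) wants the cheapest query plan that meets an error tolerance for
each label. Dean, Zhang, Jasin, and Liu (2026) replace the error probabilities
by Chernoff bounds. Their tightness theorem states that this raises the optimal
cost by a factor of only $1+O(\log\log(1/\amin)/\log(1/\amin))$, where $\amin$
is the smallest tolerance. We give a short, self-contained proof. We tilt the
response distribution until the decision threshold is a median, and then pass
between two independent samples one response at a time. A union bound along
this path replaces the Berry--Esseen theorem, and no derivative or variance
estimate is needed. The proof also covers tolerance vectors in which only some
entries are small, a case that the original statement includes but the original
argument misses.
\end{abstract}
\noindent\textit{Keywords: large language models, query optimization,
Chernoff bound, hybrid argument}

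\section{Introduction}

Repeated queries to several LLMs make a classification more reliable, but each
query has a price. \citet{dean2026} model this trade-off as an integer program
with one error constraint per label. The exact error probabilities are hard to
work with, so they optimize a Chernoff surrogate instead. This is justified by
their Theorem~3: the surrogate optimum is asymptotically equal to the true
optimum, at an explicit rate.

Their proof, the only one we know of, runs through eight lemmas and a
proposition. It tilts the log-likelihood difference to have mean zero, confines
the tilting parameter to a compact subinterval of $(0,1)$, bounds the tilted
variance uniformly from below, and applies the Berry--Esseen theorem. These
steps determine each pairwise error probability up to a factor of order
$\sqrt n$, where $n$ counts the relevant queries. Yet only the logarithm of
that factor enters the cost. \textbf{Two questions follow:}
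\begin{enumerate}
\item[\emph{(i)}] \emph{Can the same rate be obtained without a normal
approximation?}
\item[\emph{(ii)}] \emph{Can one argument handle all tolerance vectors, however
unequal their entries?}
\end{enumerate}

\subsection{Our Main Results and Contributions}

We answer both questions affirmatively by giving a new proof of the tightness
theorem (Theorem~\ref{thm:main} below). The hardness theorem and the
approximation scheme of \citet{dean2026} are separate results that we do not
revisit.

\textbf{A reverse Chernoff bound from a median.}
We choose the tilt under which the wrong label wins a pairwise comparison with
probability exactly $1/2$. Two independent samples then lie on opposite sides
of the threshold with constant probability, and a path between them must pass
close to it. This shows that the Chernoff bound is tight up to a factor $O(n)$
(Lemma~\ref{lem:reverse}). Losing $n$ in place of $\sqrt n$ affects only the
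constant in the theorem.

\textbf{Padding by averaging.}
Like \citet{dean2026}, we make an optimal plan surrogate-feasible by adding a
few queries to every model. We do not need to locate the minimizing Chernoff
parameter to do so. A product of $n$ factors that is at most $\theta^n$ has a
factor at most $\theta$, and that factor gives the required contraction
(Lemma~\ref{lem:padding}).

\textbf{Unequal tolerances.}
Lemma~10 of \citet{dean2026} concludes from a small $\amin$ that every pair of
labels receives many informative queries. Its argument bounds the larger of the
two error probabilities of a pair, so it applies only when both tolerances of
that pair are small. Our proof allows a pair to receive few informative
queries, or none.

\subsection{Notations}

We write $\one$ for the all-ones vector and $\|r\|_1=\sum_m r_m$. Logarithms are
natural. Constants, including those hidden by $O(\cdot)$, may depend on the
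prior, the models and the costs. They never depend on the plan or the tolerances.

\section{Literature Review}

\paragraph{Multi-LLM query planning.}
The model, the surrogate and the theorem are due to \citet{dean2026}. We keep
their strategy of proving a pairwise lower bound and then padding the plan.
Lemma~\ref{lem:floor} adapts their idea of bounding an error from below by the
probability of one response pattern. \citet{li2026} study the different problem
in which LLMs are queried sequentially.

\paragraph{Lower bounds by exponential tilting.}
Tilting goes back to \citet{cramer1938} and \citet{chernoff1952}.
\citet{shannon1967} combine it with Chebyshev's inequality. This loses a factor
$e^{O(\sqrt n)}$, which is too large for the rate sought here. Sharp prefactors
come from normal approximation; see \citet{bahadur1960} and, for non-identical
summands, \citet{altug2014}, \citet{nakiboglu2016} and \citet{zhou2019}. On finite
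alphabets the method of types \citep{csiszar1998} also gives polynomial losses,
through entropy estimates and the approximation of distributions by types.
Other reverse Chernoff bounds appear in \citet{theodosopoulos2005} and
\citet{zhang2018}. We use the classical change of measure, but center a median
and not the mean.

\paragraph{Resampling one coordinate at a time.}
The path in our proof is the standard hybrid argument \citep{goldwasser1984}.
The resulting estimate \eqref{eq:window} also follows from the Efron--Stein
inequality \citep{efron1981,steele1986} applied to an indicator. Inequalities of
this family are used for local tail bounds by \citet{devroye2008}; see also
\citet{keller2017}. Our contribution is to combine this elementary estimate with
the median tilt and the averaging step. None of the cited results is needed in
the proofs.

\section{Model and Preliminary Analysis}\label{s:model}

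The unknown label $Y$ lies in $\Y=\{1,\dots,L\}$, where $L\ge2$, and has a prior
$\pi$ with positive entries. There are $K$ models. A query to model $m$ costs
$c_m>0$ and, when $Y=y$, returns $x\in\mathcal X_m$ with probability
$p_m(x\mid y)>0$. All responses are independent given $Y$. The alphabets
$\mathcal X_m$ are finite, as in the proofs of \citet{dean2026};
Appendix~\ref{app:countable} removes this restriction. We fix $B<\infty$ with
\begin{equation}\label{eq:B}
\left|\log\frac{p_m(x\mid y')}{p_m(x\mid y)}\right|\le B
\qquad\text{for all } m,\ x,\ y,\ y'.
\end{equation}
Model $m$ is \emph{informative} for the pair $y\ne y'$ if
$p_m(\cdot\mid y)\ne p_m(\cdot\mid y')$. Every pair is assumed to have an
informative model.

A \emph{plan} $r\in\mathbb Z_{\ge0}^K$ collects the responses
$X=(X_{m,i})_{m\le K,\,i\le r_m}$ at cost $C(r)=\sum_m c_mr_m$. We write
$\Pp_y$ for probability given $Y=y$, and $n_{y,y'}(r)$ for the number of queries
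to models that are informative for $(y,y')$. The maximum-a-posteriori (MAP)
estimator $\widehat Y$ outputs a label maximizing
$\pi(y)\prod_{m,i}p_m(X_{m,i}\mid y)$. Its statewise error is
$P_e(y;r)=\Pp_y(\widehat Y\ne y)$. Given tolerances $\alpha\in(0,1)^L$, a plan is
\emph{feasible} if $P_e(y;r)\le\alpha_y$ for every $y$, and $\OPT(\alpha)$ is the
least cost of a feasible plan. Put $\amin=\min_y\alpha_y$.

The definition of $\widehat Y$ in \citet{dean2026} leaves ties unspecified. We
call tie-breaking \emph{standard} if it follows a fixed order of the labels or is
uniformly random. All proofs are in the Appendix.

\section{Query Design: Surrogate Problem}\label{s:surrogate}

\subsection{Upper Bound Construction}

We recall the surrogate of \citet{dean2026}.

\begin{definition}[Chernoff surrogate]
For $y\ne y'$ and $s\in[0,1]$, let
\begin{align*}
\Delta_{y,y'}&=\log\frac{\pi(y')}{\pi(y)}
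 +\sum_{m,i}\log\frac{p_m(X_{m,i}\mid y')}{p_m(X_{m,i}\mid y)},
&M_m^{(y,y')}(s)&=\sum_{x}p_m(x\mid y)^{1-s}p_m(x\mid y')^{s},\\
\Pb_{y,y'}(r;s)&=\left(\frac{\pi(y')}{\pi(y)}\right)^{s}
 \prod_m M_m^{(y,y')}(s)^{r_m},
&\Pb_{y,y'}(r)&=\min_{s\in[0,1]}\Pb_{y,y'}(r;s).
\end{align*}
A plan is \emph{surrogate-feasible} if
$\sum_{y'\ne y}\Pb_{y,y'}(r)\le\alpha_y$ for every $y$. The least cost of such a
plan is $\OPTb(\alpha)$.
\end{definition}

The sign of $\Delta_{y,y'}$ decides which of the two labels has the larger
posterior. The weighted AM--GM inequality gives $M_m^{(y,y')}(s)\le1$. Equality
holds for all $s$ if $m$ is uninformative, and the inequality is strict at
$s=1/2$ if $m$ is informative. We may therefore define
\[
\kappa=\max_{y,y'}\frac{\pi(y')}{\pi(y)},\qquad
\theta^2=\max\bigl\{M_m^{(y,y')}(1/2):\ y\ne y',\
m\text{ informative for }(y,y')\bigr\},
\]
with $\theta\in(0,1)$.

\begin{proposition}[Chernoff bound]\label{prop:upper}
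For every plan $r$ and every pair $y\ne y'$,
\begin{equation}\label{eq:upper}
\Pp_y(\Delta_{y,y'}\ge0)\ \le\ \Pb_{y,y'}(r)\ \le\
\sqrt\kappa\,\theta^{2n_{y,y'}(r)}.
\end{equation}
Consequently, $\OPT(\alpha)\le\OPTb(\alpha)<\infty$.
\end{proposition}

\subsection{Tightness of Optimization Decisions}

The following is Theorem~3 of \citet{dean2026}, with tie-breaking made explicit.
Their hypothesis $\OPT(\alpha)<\infty$ always holds by
Proposition~\ref{prop:upper}.

\begin{theorem}[Optimization-level tightness]\label{thm:main}
Let tie-breaking be standard. Uniformly over all $\alpha\in(0,1)^L$ with $\amin$
sufficiently small,
\[
1\le\frac{\OPTb(\alpha)}{\OPT(\alpha)}
\le1+O\!\left(\frac{\log\log(1/\amin)}{\log(1/\amin)}\right).
\]
The same holds for an arbitrary tie-breaking rule, even a randomized or
data-dependent one, provided that $\max_y\alpha_y\le1/2$.
\end{theorem}

The proof shows that a feasible plan with $N$ queries becomes surrogate-feasible
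after $O(\log(N+2))$ more queries to each model. Feasibility also forces
$N=\Omega(\log(1/\amin))$, so the relative cost of the extra queries has the
stated order.

\begin{remark}[The statement cannot be substantially improved]\label{rem:sharp}
The rate is attained by a single binary model. Moreover, some condition on ties
is necessary: the conclusion can fail if tie-breaking is arbitrary and one
tolerance tends to $1$. Appendix~\ref{app:examples} gives both examples.
\end{remark}

\section{Conclusion}

Tightness of the Chernoff surrogate needs only a polynomial lower bound on the
tilted probability of a window next to the decision threshold. When the
threshold is a median, this bound follows from independence and bounded
increments alone. One averaging step then converts it into the optimal rate for
the cost ratio.

\appendix

\section{Proofs for Section~\ref{s:surrogate}}

Once a plan $r$ and a pair $y\ne y'$ are fixed, we abbreviate
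$\Delta=\Delta_{y,y'}$, $M_m=M_m^{(y,y')}$ and $n=n_{y,y'}(r)$. Note that
$\Delta$ depends only on the $n$ informative responses.

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
By independence, $\Pb_{y,y'}(r;s)=\mathbb E[e^{s\Delta}\mid Y=y]$. Markov's
inequality gives the first bound in \eqref{eq:upper}, and taking $s=1/2$ gives
the second. An error under $Y=y$ requires $\Delta_{y,y'}\ge0$ for some $y'\ne y$,
so every surrogate-feasible plan is feasible by the union bound. Finally,
\eqref{eq:upper} shows that $k\one$ is surrogate-feasible for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eta=\min_{m,x,y}p_m(x\mid y)\in(0,1)$, and fix an integer $n_0\ge1$ with
$\sqrt\kappa\,\theta^{n_0}\le1/2$.

\subsubsection{Pairwise Chernoff tightness}

The first lemma contains the main idea.

\begin{lemma}[Reverse Chernoff bound]\label{lem:reverse}
If $n\ge n_0$, then $\Pb_{y,y'}(r)\le4e^{2B}\,n\,\Pp_y(\Delta>0)$.
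\end{lemma}

\begin{proof}
\textbf{Make zero a median.}
For $s\in[0,1]$, define a distribution on datasets $x$ by
\begin{equation}\label{eq:tilt}
\Q_s(x)=\frac{\Pp_y(x)\,e^{s\Delta(x)}}{\Pb_{y,y'}(r;s)}
=\prod_{m,i}\frac{p_m(x_{m,i}\mid y)^{1-s}\,p_m(x_{m,i}\mid y')^{s}}{M_m(s)}.
\end{equation}
This is a product measure, with $\Q_0=\Pp_y$ and $\Q_1=\Pp_{y'}$. Since
$\Delta_{y',y}=-\Delta$, applying \eqref{eq:upper} to both orderings of the pair
gives $\Q_0(\Delta>0)\le1/2$ and $\Q_1(\Delta\le0)\le1/2$. By continuity, there is
an $s\in[0,1]$ with $\Q_s(\Delta>0)=1/2$.

\textbf{Walk across the threshold.}
Draw $X$ and $X'$ independently from $\Q_s$. Replace the $n$ informative
responses of $X$ by those of $X'$, one at a time in a fixed order. Let $D_j$ be
the value of $\Delta$ after $j$ replacements. Each $D_j$ has the law of $\Delta$
under $\Q_s$, and $|D_j-D_{j-1}|\le2B$ by \eqref{eq:B}. The endpoints
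$D_0=\Delta(X)$ and $D_n=\Delta(X')$ are independent, so $D_0\le0<D_n$ with
probability $1/4$. On that event, the first positive $D_j$ lies in $(0,2B]$. A
union bound over $j=1,\dots,n$ gives
\begin{equation}\label{eq:window}
\Q_s(0<\Delta\le2B)\ge\frac1{4n}.
\end{equation}

\textbf{Undo the tilt.}
By \eqref{eq:tilt}, the left side of \eqref{eq:window} is at most
$e^{2B}\,\Pp_y(\Delta>0)/\Pb_{y,y'}(r;s)$. The claim follows because
$\Pb_{y,y'}(r)\le\Pb_{y,y'}(r;s)$.
\end{proof}

A crude bound takes care of pairs with $n<n_0$, and also shows that feasible
plans are long. It is the only step that uses the conditions on ties.

\begin{lemma}[Error floor]\label{lem:floor}
Under either hypothesis of Theorem~\ref{thm:main}, every feasible plan satisfies
$\alpha_y\ge\eta^{n}/2$ for every pair $y\ne y'$.
\end{lemma}

\begin{proof}
Suppose that tie-breaking is standard. Since $\alpha_{y'}<1$, there is a dataset
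$x$ on which $y'$ is output with positive probability. With $\Pp_y$-probability at
least $\eta^n$, all $n$ informative responses agree with $x$, and then
$\Delta=\Delta(x)\ge0$. On this event a fixed-order rule never outputs $y$,
because it prefers $y'$ to $y$ at this value of $\Delta$. The uniform rule outputs
$y$ with probability at most $1/2$. Hence $\alpha_y\ge P_e(y;r)\ge\eta^n/2$.

Suppose instead that $\alpha_{y'}\le1/2$. Every dataset satisfies
$\Pp_y(x)\ge\eta^n\,\Pp_{y'}(x)$, so
$\alpha_y\ge\Pp_y(\widehat Y=y')\ge\eta^n\,\Pp_{y'}(\widehat Y=y')\ge\eta^n/2$.
\end{proof}

\subsubsection{From pairwise tightness to the cost ratio}

Put $A=\max\{4e^{2B},\,2\sqrt\kappa\,\eta^{-n_0}\}$.

\begin{lemma}[Padding]\label{lem:padding}
Under either hypothesis of Theorem~\ref{thm:main}, every feasible plan $r$, pair
$y\ne y'$ and integer $k\ge0$ satisfy
\[
\Pb_{y,y'}(r+k\one)\le A\,(\|r\|_1+1)\,\theta^k\,\alpha_y .
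\]
\end{lemma}

\begin{proof}
\textbf{Case $n<n_0$.}
The plan $r+k\one$ has at least $k$ informative queries. By \eqref{eq:upper} and
Lemma~\ref{lem:floor},
\[
\Pb_{y,y'}(r+k\one)\le\sqrt\kappa\,\theta^{k}
\le2\sqrt\kappa\,\eta^{-n_0}\,\theta^k\alpha_y .
\]

\textbf{Case $n\ge n_0$.}
Let $s$ minimize $\Pb_{y,y'}(r;\cdot)$. Comparing $s$ with $1/2$ gives
\[
\prod_m M_m(s)^{r_m}
\le\left(\frac{\pi(y')}{\pi(y)}\right)^{1/2-s}\theta^{2n}
\le\sqrt\kappa\,\theta^{2n}\le\theta^n .
\]
The left side is a product of $n$ factors, one for each informative query. So
$M_m(s)\le\theta$ for some $m$, and all the other $M_{m'}(s)$ are at most $1$.
Therefore
\[
\Pb_{y,y'}(r+k\one)\le\Pb_{y,y'}(r+k\one;s)\le\theta^k\,\Pb_{y,y'}(r)
\le4e^{2B}n\,\theta^k\alpha_y .
\]
The last step uses Lemma~\ref{lem:reverse} and the fact that $\Delta>0$ forces
$\widehat Y\ne y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
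The lower bound is in Proposition~\ref{prop:upper}. For the upper bound, let
$\amin<1/2$, let $r$ be an optimal feasible plan, and put $N=\|r\|_1$. Applying
Lemma~\ref{lem:floor} to a label with $\alpha_y=\amin$ gives
\[
N\ \ge\ N_0:=\frac{\log(1/(2\amin))}{\log(1/\eta)}\ >\ 0 .
\]
Take $k=\lceil\log(LA(N+1))/\log(1/\theta)\rceil$. By Lemma~\ref{lem:padding},
$\Pb_{y,y'}(r+k\one)\le\alpha_y/L$ for every pair, so $r+k\one$ is
surrogate-feasible. It costs $k\sum_mc_m$ more than $r$, and
$C(r)\ge N\min_mc_m$. Hence
\[
\frac{\OPTb(\alpha)}{\OPT(\alpha)}-1
\ \le\ \frac{\sum_mc_m}{\min_mc_m}\cdot\frac1N
\left(1+\frac{\log(LA(N+1))}{\log(1/\theta)}\right).
\]
The right side decreases in $N>0$, so we may replace $N$ by $N_0$. Since
$N_0=\Theta(\log(1/\amin))$, the theorem follows.
\end{proof}

\section{Details for the Remarks}

Nothing in this appendix is needed for the proof above.

\subsection{Examples for Remark~\ref{rem:sharp}}\label{app:examples}

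Take two equally likely labels, unit costs, and a model that reports the true
label with probability $3/4$. Its factor $M(s)$ has minimum $\rho=\sqrt3/2$,
attained at $s=1/2$. So $k$ queries to it give the surrogate value $\rho^k$.

\textbf{The rate is attained.}
Let this be the only model. Since $\binom kj\le2^k/\sqrt k$, each true error after
$k$ queries is at most
\[
\sum_{j\ge k/2}\binom kj\frac{3^{k-j}}{4^k}\le\frac{3\rho^k}{2\sqrt k}.
\]
For large $k$, set both tolerances to $2\rho^k/\sqrt k$. Then $\OPT(\alpha)\le k$
and $\OPTb(\alpha)\ge k+\log(\sqrt k/2)/\log(1/\rho)$, while
$\log(1/\amin)=\Theta(k)$.

\textbf{A condition on ties is necessary.}
Add a second model that returns a fair coin flip under both labels. Break ties in
favor of label~2 exactly when all coin flips are heads. A plan consisting of $k$
flips is then feasible for $\alpha=(2^{-k},1-2^{-k})$. A surrogate-feasible plan
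needs more than $4k$ queries to the first model, because $\rho^4>1/2$. The cost
ratio thus exceeds $4$ although $\amin\to0$.

\subsection{Countable alphabets}\label{app:countable}

Theorem~\ref{thm:main} also holds for countable alphabets satisfying
\eqref{eq:B}. For a fixed plan $\Delta$ is bounded, so all quantities remain
continuous in $s$, and only Lemma~\ref{lem:floor} needs a change. Put
$\eta=e^{-B}$, so that $\Pp_y(x)\ge\eta^n\,\Pp_{y'}(x)$ still holds. We show that
$\alpha_y\ge\gamma\eta^n$ for a constant $\gamma\in(0,1/2]$. This alters only the
constants in $A$ and $N_0$.

The argument for $\alpha_{y'}\le1/2$ is unchanged, so let tie-breaking be
standard. If $n\ge n_0$, then \eqref{eq:upper} gives
$\alpha_y\ge\Pp_y(\Delta>0)\ge\eta^n\,\Pp_{y'}(\Delta>0)\ge\eta^n/2$.
If $n<n_0$, let $E=\{\Delta>0\}$ when a fixed order prefers $y$ to $y'$, and let
$E=\{\Delta\ge0\}$ otherwise. As in Lemma~\ref{lem:floor}, $E$ is nonempty and
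$\alpha_y\ge\Pp_y(E)/2>0$. The law of $\Delta$ depends only on the pair and on the
query counts of its informative models. So $\Pp_y(E)$ takes finitely many values
when $n<n_0$, and we let $\gamma$ be half the least positive one (or $1/2$ if
there is none).

\end{document}
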